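\documentclass[a4paper,12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{float}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[linkcolor=blue,colorlinks=true]{hyperref}

\newtheorem{dfn}{Definition}[section]
\newtheorem{lem}[dfn]{Lemma}
\newtheorem{thm}[dfn]{Theorem}
\newtheorem{cor}[dfn]{Corollary}
\newtheorem{prop}[dfn]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[dfn]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Prox}{Prox}
\DeclareMathOperator*{\argmin}{argmin}
\allowdisplaybreaks

\title{Relaxation without inertia is optimal: the exact complexity of proximal point algorithms for strongly quasiconvex problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inertial terms have been added to proximal point algorithms for strongly quasiconvex minimization and equilibrium problems in order to accelerate them. We prove that no such acceleration is possible in the worst case. For minimizing a strongly quasiconvex function of modulus $\gamma$, starting within distance $R$ of the solution, the best dimension-free error guarantee after $N$ proximal steps of size at most $\lambda$ is exactly $(1+\lambda\gamma)^{-N}R$. This holds for all $\lambda$, $\gamma$ and $N$, and over all methods, including randomized and parallel ones. The optimum is attained by an over-relaxed proximal point algorithm with no inertia. The lower bound carries over to pseudomonotone equilibrium problems, where it becomes exact as the Lipschitz-type constant tends to zero.

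\medskip
\noindent{\bf Keywords:} Strong quasiconvexity, equilibrium problem, proximal point algorithms, multi-step inertial extrapolation, oracle complexity

\noindent{\bf MSC classification:} 90C26, 90C33, 90C60, 65K15
\end{abstract}

\section{Introduction}\label{Sec:Intro}

Let $C\subseteq\R^n$ be nonempty and let $f:C\times C\to\R$ vanish on the diagonal. We consider the equilibrium problem
\begin{equation}
\text{find }\hat x\in C\text{ such that } f(\hat x,y)\ge0\text{ for all }y\in C. \tag{EP}
\end{equation}
This model goes back to Fan \cite{FAN} and covers variational inequalities, saddle points and Nash equilibria \cite{BIGI,BLU}. For $f(x,y)=h(y)-h(x)$ it is the problem of minimizing $h$ over $C$.

Most algorithms for (EP) need $f(x,\cdot)$ to be convex. A recent line of research replaces convexity by Polyak's strong quasiconvexity \cite{POL3}. In that setting the proximal point algorithm was analyzed by Lara \cite{LARA} for minimization and by Iusem and Lara \cite{IUSEM} for (EP). Further convergence results can be found in \cite{DP1,KL} and in the survey \cite{SURVEY}.

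Several authors have sought to speed up this algorithm by inertia, in the spirit of the heavy ball method \cite{POL}. Grad, Lara and Marcavillaca \cite{GLM1,GLM2} combined one inertial term with relaxation, and Despr\'es and Pischke \cite{DP2} treated such a method on Hadamard manifolds. Our starting point is the paper of Tran \cite{TRAN}, which uses two inertial terms:
\begin{equation}\label{tran}
\begin{aligned}
y_k&=x_k+\theta(x_k-x_{k-1})+\beta(x_{k-1}-x_{k-2}),\qquad \theta\ge0\ge\beta,\\
z_k&\in\argmin_{x\in C}\Big\{f(y_k,x)+\frac1{2\lambda_k}\|x-y_k\|^2\Big\},\\
x_{k+1}&=(1-\rho_k)y_k+\rho_kz_k .
\end{aligned}
\end{equation}
In \cite{GLM1,GLM2,TRAN} convergence is proved, and the gain in speed is supported by experiments. This leaves a basic question. \emph{How much can one, two or any number of inertial terms improve the guaranteed rate, and which method is best?}

For strongly convex functions the improvement is large. If the modulus is $\gamma$ and the step size is $\lambda$, inertia replaces the factor $1/(1+\lambda\gamma)$ per step by $1-\sqrt{\lambda\gamma/(1+\lambda\gamma)}$. This follows by applying the method of \cite{VFL} to the Moreau envelope; accelerated proximal methods originate in \cite{GULER}. We show that the whole improvement is lost under strong quasiconvexity.

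\medskip
\noindent\textbf{Contributions.} Put $q=1/(1+\lambda\gamma)$.
\begin{itemize}
\item No method using $N$ proximal steps of size at most $\lambda$ can guarantee to reduce the distance to the minimizer of a continuous strongly quasiconvex function by a factor smaller than $q^N$ (Theorem \ref{main}). Any number of inertial or correction terms is allowed, as are randomization and parallel steps.
\item The bound is attained by \eqref{tran} with $\theta=\beta=0$ and $\rho_k=1+q$. This determines the minimax error exactly. For the equilibrium problems of \cite{TRAN} the same lower bound holds, and our upper bound tends to it as the Lipschitz-type constant tends to zero (Corollary \ref{exact}).
\item Every other constant choice of $\theta\ge0\ge\beta$ and $\rho>0$ in \eqref{tran} has a strictly worse guarantee after any $N\ge3$ steps (Corollary \ref{strict}).
\end{itemize}

The lower bound is the main new result. The upper bound combines an estimate of the type used in \cite{LARA,IUSEM} with a known identity for resolvents of strongly monotone operators. For such operators, Park and Ryu \cite{PR} found the exact complexity of reducing the residual. Their worst-case operators do not come from minimization problems, so their lower bound does not apply here. The impossibility of accelerating gradient descent is known for some other nonconvex classes \cite{GE,YFL}, whose members need not be quasiconvex. We use the classical idea of revealing one coordinate per step \cite{NY}, with random rotations as in \cite{CDHS,WS}. The difficulty is to keep this property for a \emph{global} nonconvex subproblem without losing any constant.

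\medskip
\noindent\textbf{Organization.} Section \ref{Sec:Prelims} collects definitions. Section \ref{Sec:Method} presents the algorithm and its rate, and Section \ref{Sec:Lower} proves its optimality. Section \ref{Sec:Num} compares the rates numerically, and Section \ref{Sec:Conc} concludes.

\section{Preliminaries}\label{Sec:Prelims}

Throughout, $\R^n$ carries the Euclidean inner product and norm. Let $C$ be closed and convex. A function $h:C\to\R$ is \emph{strongly quasiconvex with modulus $\gamma>0$} if
\[
h(\tau x+(1-\tau)y)\le\max\{h(x),h(y)\}-\tau(1-\tau)\frac\gamma2\|x-y\|^2
\]
for all $x,y\in C$ and $\tau\in[0,1]$. Strongly convex functions with modulus $\gamma$ have this property, and it is preserved by finite maxima. For $\lambda>0$ we write
\[
\Prox_{\lambda h}(C,y)=\argmin_{x\in C}\Big\{h(x)+\frac1{2\lambda}\|x-y\|^2\Big\},
\]
and we omit $C$ when $C=\R^n$. This set may have more than one element. A bifunction $f$ is \emph{pseudomonotone} if $f(x,y)\ge0$ implies $f(y,x)\le0$.

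The following is the only external result used in our proofs.

\begin{lem}[{\cite[Corollary 3]{LARA}}]\label{exist}
A lower semicontinuous strongly quasiconvex function on a nonempty closed convex set $C\subseteq\R^n$ has exactly one minimizer.
\end{lem}

In particular, such a function is bounded below, so its proximal sets are nonempty.

\section{The Algorithm and Convergence Analysis}\label{Sec:Method}

As in \cite{TRAN}, let $C$ be an affine subspace, let (EP) have a solution $\hat x$, and assume the following.
\begin{itemize}
\item[(A1)] $f(\cdot,y)$ is upper semicontinuous for every $y\in C$.
\item[(A2)] $f$ is pseudomonotone.
\item[(A3)] $f$ is lower semicontinuous on $C\times C$.
\item[(A4)] Every $f(x,\cdot)$ is strongly quasiconvex with modulus $\gamma>0$.
\item[(A5)] For some $\eta\ge0$ and all $x,y,z\in C$,
\[
f(x,z)\le f(x,y)+f(y,z)+\eta\big(\|x-y\|^2+\|y-z\|^2\big).
\]
\end{itemize}
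If $h$ is continuous and strongly quasiconvex, then $f(x,y)=h(y)-h(x)$ satisfies (A1)--(A5) for every $\eta\ge0$.

\subsection{Proposed Method}

\begin{algorithm}[H]
\caption{Over-relaxed proximal point algorithm}\label{alg}
\begin{algorithmic}[1]
\State Take $\lambda>0$ and $x_1\in C$. Put $q=1/(1+\lambda\gamma)$ and $k=1$.
\State Compute $z_k\in\Prox_{\lambda f(x_k,\cdot)}(C,x_k)$.
\State Put $x_{k+1}=z_k+q(z_k-x_k)$.
\State Increase $k$ by one and return to Step 2.
\end{algorithmic}
\end{algorithm}

\begin{rem}
Algorithm \ref{alg} is \eqref{tran} with $\theta=\beta=0$, $\lambda_k=\lambda$ and $\rho_k=1+q$.
\end{rem}

\subsection{Convergence Analysis}

Put $\nu=\sqrt{2\lambda\eta(1+\lambda\gamma+2\lambda\eta)}$, so that $\nu=0$ when $\eta=0$.

\begin{lem}\label{onestep}
Let $y\in C$ and $z\in\Prox_{\lambda f(y,\cdot)}(C,y)$. Then $a=y-z$ and $b=z-\hat x$ satisfy
\begin{equation}\label{basic}
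\lambda\gamma\|b\|^2-2\langle a,b\rangle\le\nu\big(\|a\|^2+\|b\|^2\big).
\end{equation}
\end{lem}

\begin{proof}
Let $\tau\in(0,1]$ and $w=z-\tau b$. By (A2), $f(z,\hat x)\le0=f(z,z)$. Hence (A4) gives $f(z,w)\le-\tau(1-\tau)\frac\gamma2\|b\|^2$. By the minimality of $z$ and by (A5),
\begin{align*}
0&\le2\lambda\big(f(y,w)-f(y,z)\big)+\|w-y\|^2-\|z-y\|^2\\
&\le-\tau(1-\tau)\lambda\gamma\|b\|^2+2\lambda\eta\big(\|a\|^2+\tau^2\|b\|^2\big)+2\tau\langle a,b\rangle+\tau^2\|b\|^2 .
\end{align*}
Dividing by $\tau$, we get
\[
\lambda\gamma\|b\|^2-2\langle a,b\rangle\le\tau(1+\lambda\gamma+2\lambda\eta)\|b\|^2+\frac{2\lambda\eta}{\tau}\|a\|^2 .
\]
If $\eta>0$, take $\tau=2\lambda\eta/\nu\le1$. If $\eta=0$, let $\tau\to0$.
\end{proof}

\begin{prop}\label{upper}
Suppose that $\nu<1$, and put $q_\eta=\big(q^2+q(1+q)\frac{\nu}{1-\nu}\big)^{1/2}$. Then Algorithm \ref{alg} satisfies
\[
\|x_{N+1}-\hat x\|\le q_\eta^N\|x_1-\hat x\|\qquad\text{for all }N\ge1 .
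\]
Here $q_0=q$, and $q_\eta\to q$ as $\eta\to0$.
\end{prop}

\begin{proof}
Let $a=x_k-z_k$ and $b=z_k-\hat x$. Then $x_k-\hat x=a+b$ and $x_{k+1}-\hat x=b-qa$. Since $1-q=q\lambda\gamma$, we have the identity (compare \cite{PR})
\[
\|b-qa\|^2-q^2\|a+b\|^2=q(1+q)\big(\lambda\gamma\|b\|^2-2\langle a,b\rangle\big).
\]
Inequality \eqref{basic} implies $\|a+b\|^2\ge(1-\nu)(\|a\|^2+\|b\|^2)$. Using \eqref{basic} again, the right-hand side of the identity is at most $q(1+q)\frac\nu{1-\nu}\|a+b\|^2$. Thus $\|x_{k+1}-\hat x\|\le q_\eta\|x_k-\hat x\|$.
\end{proof}

\section{Optimality of the Algorithm}\label{Sec:Lower}

In this section $C=\R^n$. We compare Algorithm \ref{alg} with two classes of methods. Both start from a point $x_1$ with $\|x_1-\hat x\|\le R$ and may use the values of $\gamma,\eta,R$ and $N$.

\begin{dfn}\label{methods}
\begin{itemize}
\item[(a)] A \emph{multi-step method} produces points with
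\[
y_k\in x_1+\operatorname{span}\{z_j-x_1:j<k\},\qquad z_k\in\Prox_{\lambda_kf(y_k,\cdot)}(y_k)
\]
for $k=1,\dots,N$, where $0<\lambda_k\le\lambda$. It returns a point $x_{N+1}\in x_1+\operatorname{span}\{z_j-x_1:j\le N\}$. All its choices may depend on $f$ in any way.
\item[(b)] An \emph{oracle method of width $m$} works in $N$ rounds. In each round it chooses at most $m$ queries $(y,\mu)\in\R^n\times(0,\lambda]$. For each query it receives the set $\Prox_{\mu f(y,\cdot)}(y)$ and the values of $f(y,\cdot)$ on that set. If $f(x,y)=h(y)-h(x)$, it also receives $h(y)$. Finally it returns a point $x_{N+1}$. Its choices are measurable functions of the answers from earlier rounds and, if it is \emph{randomized}, of a random seed.
\end{itemize}
\end{dfn}

The scheme \eqref{tran} with $x_{-1}=x_0=x_1$ is a multi-step method. So are its variants with more inertial terms, correction terms, restarts or exact line searches.

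\subsection{A Worst-Case Function}

Until the proof of Theorem \ref{main} we take $\gamma=1$, so $q=1/(1+\lambda)$. Fix $N\ge1$, $r\in(0,q)$ and $\alpha\in(0,\frac12)$, and put $\Lambda=(1-r)/r>\lambda$. Eventually $r$ will be close to $q$ and $\alpha$ will be small.

Let $e_1,\dots,e_{N+1}$ be orthonormal vectors in $\R^n$. Write $x^{(j)}=\langle x,e_j\rangle$ and $P_kx=\sum_{j=k}^{N+1}x^{(j)}e_j$. For $k\ge1$ define the numbers
\[
d_k=r^{k-1}\sqrt{\frac{1-r}{1+r}},\qquad T_k=\frac{d_{k+1}^2}{1-r},\qquad t_k=-\sum_{j=1}^{k-1}T_j ,
\]
and for $k\le N+1$ define the points
\[
c_k=(1+r)\sum_{j=1}^{k-1}d_je_j,\qquad b_k=c_k+d_ke_k,\qquad x^*=c_{N+1}+r^Ne_{N+1}.
\]
Summing geometric series gives
\begin{equation}\label{norms}
\|x^*\|=1,\qquad \|x^*-b_k\|^2=d_{k+1}^2+r^{2k}=2T_k\quad(k\le N).
\end{equation}
We use the functions
\[
s_k(x)=\frac{x^{(k)}-d_k}{d_{k+1}},\qquad u_k(x)=\frac{x^{(k+1)}}{d_{k+1}},\qquad D_k(x)=\frac{\|x-b_k\|^2}{2T_k},
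\]
where $u_k$ is defined for $k\le N$, and the quadratics
\begin{equation}\label{Q}
Q_k(x)=t_k+T_k\big(D_k(x)-s_k(x)\big)=t_k+\frac12\|x-b_k\|^2-\frac{d_k}{\Lambda}\big(x^{(k)}-d_k\big).
\end{equation}
Since $b_{k+1}-b_k=d_{k+1}(e_k+e_{k+1})$, we have
\[
T_{k+1}D_{k+1}-T_kD_k=(1-r)T_k(1-s_k-u_k),\qquad T_{k+1}s_{k+1}=rT_k(u_k-1).
\]
Consequently,
\begin{equation}\label{Qdiff}
Q_{k+1}-Q_k=T_k(rs_k-u_k)\qquad(k\le N).
\end{equation}

The idea of the construction is as follows. A proximal step of size $\Lambda$ for $Q_k$ leads from $c_k$ to $b_k$ and reveals only $e_k$. However, $Q_k(x^*)=Q_k(b_k)$, so $Q_k$ must be lowered near $x^*$ if the minimizer is to lie there. We do this by replacing its concentric level spheres with spheres through the set $\{s_k=D_k=1\}$, which contains $x^*$. A steep convex term then keeps a proximal step from profiting from the lowered values.

The new spheres are labelled by a function $\Theta$. The map
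\[
M(s)=\frac{s-(1-r)s^2}{1-s}=s+\frac{rs^2}{1-s}
\]
is an increasing bijection from $[0,1)$ onto $[0,\infty)$. Put $\Theta(\omega)=\int_0^\omega\big(1-M^{-1}(\tau)\big)\,d\tau$. Then
\begin{equation}\label{Th1}
\Theta(\omega')-\Theta(\omega)\ge(1-s)(\omega'-\omega)\qquad\text{if }0\le\omega\le\omega'\le M(s).
\end{equation}
Moreover,
\[
\frac{d}{ds}\Theta(M(s))=(1-s)M'(s)=1-s+rs+\frac{rs}{1-s}.
\]
This is not integrable at $s=1$, so $\Theta$ is an increasing bijection of $[0,\infty)$. For $s\le1/(1+r)$ the derivative is at most $1+2rs$, and hence
\begin{equation}\label{Th2}
\Theta(M(s))\le s+rs^2\qquad\text{if }0\le s\le\frac1{1+r}.
\end{equation}

For $s,u\in\R$ and $D\ge0$, define $G(s,u,D)=\max\{W,g\}$, where
\[
W=D+\frac{s-\min\{u,1-\alpha\}}{\alpha^2},\qquad
g=\begin{cases}-\Theta\Big(\dfrac{s-D}{1-s}\Big)&\text{if }D<s<1,\\[2mm] D-s&\text{otherwise.}\end{cases}
\]
The function $g$ is continuous on $\{s<1\}$. On $\{s>1-\alpha\}$ we have $W>D\ge g$. Therefore $G$ is continuous. It is nondecreasing in $D$, nonincreasing in $u$, and independent of $u$ for $u\ge1-\alpha$.

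Finally, put $\kappa=d_{N+1}/(1-r)-r^N>0$ and
\begin{align*}
H_k&=t_k+T_k\,G(s_k,u_k,D_k)\qquad(1\le k\le N),\\
H_{N+1}(x)&=Q_{N+1}(x)+\kappa\max\{x^{(N+1)},0\},\\
H_0(x)&=\|x\|^2-1+H_{N+1}(x^*).
\end{align*}
Our worst-case function and its truncations are
\[
h=\max\{H_0,\dots,H_{N+1}\},\qquad h_k=\max\{H_0,\dots,H_{k-1},Q_k\}\quad(1\le k\le N).
\]
The value $h_k(x)$ is a function of $x^{(1)},\dots,x^{(k)}$ and $\|x\|$, nondecreasing in $\|x\|$. In particular, $h_k$ does not depend on $e_{k+1},\dots,e_{N+1}$.

For $1\le k\le N$, the lowering takes effect only on the set
\[
\Omega_k=\big\{x: D_k(x)<s_k(x)<\min\{u_k(x),1-\alpha\}\big\}.
\]
More precisely, we have the following two facts, where $s,u,D$ stand for $s_k(x),u_k(x),D_k(x)$.
\begin{itemize}
\item[(F1)] If $x\notin\Omega_k$, then $G=\max\{W,D-s\}$, and so $H_k(x)\ge Q_k(x)$. This is clear if $D\ge s$. Otherwise $W\ge D\ge0$, while $g$ and $D-s$ are negative.
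\item[(F2)] If $x\in\Omega_k$, then $\omega(x):=(s-D)/(1-s)$ lies in $(0,M(s)]$, and $g=-\Theta(\omega(x))\le D-s$. Indeed, $0<s<u$ gives $D\ge\frac{1-r}2(s^2+u^2)\ge(1-r)s^2$, which is the first claim. The second follows from \eqref{Th1}.
\end{itemize}
Hence at every point
\begin{equation}\label{Gbounds}
G\le\max\{W,D-s\},\qquad D-s\le\max\{G,0\}.
\end{equation}

\begin{lem}\label{sq}
The function $h$ is continuous and strongly quasiconvex with modulus $1$ on $\R^n$.
\end{lem}

\begin{proof}
Continuity follows from that of $G$. The functions $H_0$ and $H_{N+1}$ are strongly convex with modulus at least $1$. Fix $1\le k\le N$, and regard $s,u,D,W,g,G$ as functions of $x$. For $x,x'\in\R^n$ and $\tau\in[0,1]$, put
\[
w=\tau x+(1-\tau)x',\qquad \bar G=\max\{G(x),G(x')\},\qquad E=\frac{\tau(1-\tau)\|x-x'\|^2}{2T_k}.
\]
We must show that $G(w)\le\bar G-E$. We have $D(w)=\tau D(x)+(1-\tau)D(x')-E$. Since $W-D$ is convex, it follows that $W(w)\le\bar G-E$.

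Suppose that $\bar G\ge0$. By \eqref{Gbounds}, $D-s\le\bar G$ at $x$ and $x'$. Since $s$ is affine, $D(w)-s(w)\le\bar G-E$. The first inequality in \eqref{Gbounds} gives the claim.

Suppose that $\bar G<0$, and write $\bar G=-\Theta(\omega_0)$ with $\omega_0>0$. At $x,x',w$ we have $W<0$, so $s<\min\{u,1-\alpha\}$ at these points. At $x$ and $x'$, the inequality $g\le\bar G$ means that $s-D\ge\omega_0(1-s)$. Therefore
\[
s(w)-D(w)\ge\omega_0(1-s(w))+E .
\]
Thus $w\in\Omega_k$ and $(1-s(w))(\omega(w)-\omega_0)\ge E$. By (F2) and \eqref{Th1}, $\Theta(\omega(w))\ge\Theta(\omega_0)+E$. This says that $g(w)\le\bar G-E$.
\end{proof}

Let $\hat x$ be the minimizer of $h$. The next lemma locates it.

\begin{lem}\label{minimizer}
For every $\zeta>0$ there is $\alpha_0>0$, depending only on $r,N,\zeta$, such that $\|\hat x-x^*\|\le\zeta$ whenever $\alpha<\alpha_0$.
\end{lem}

\begin{proof}
By \eqref{Q}, the gradient of $Q_{N+1}(x)+\kappa x^{(N+1)}$ is $x-x^*$. Hence
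\begin{equation}\label{last}
H_{N+1}(x)\ge H_{N+1}(x^*)+\tfrac12\|x-x^*\|^2,\quad\text{with equality if }x^{(N+1)}\ge0 .
\end{equation}
Fix $\ell\in[d_{N+1},r^N)$ with $r^N-\ell\le\zeta/2$, and put
\[
w_\alpha=\sum_{k=1}^N\big(d_k+(1-2\alpha)d_{k+1}\big)e_k+\ell e_{N+1}.
\]
Let $1\le k\le N$. At $w_\alpha$ we have $s_k=1-2\alpha$ and $u_k\ge1$, so $W=D_k-1/\alpha$. By \eqref{norms} and $0<\ell<r^N$, the value $D_k(w_\alpha)$ has a limit smaller than $1$ as $\alpha\to0$. Thus both $W$ and $g$ tend to $-\infty$, and so does $H_k(w_\alpha)$. Also $H_0(w_\alpha)\le H_{N+1}(x^*)$, because $\|w_\alpha\|\le1$.

For small $\alpha$ we therefore have $H_{N+1}(\hat x)\le h(\hat x)\le h(w_\alpha)=H_{N+1}(w_\alpha)$. By \eqref{last}, $\|\hat x-x^*\|\le\|w_\alpha-x^*\|$, which is at most $\zeta$ for small $\alpha$.
\end{proof}

The following estimate is the key to the lower bound. It limits what a proximal step can gain by moving in the directions $e_k,\dots,e_{N+1}$. For $1\le k\le N+1$, put
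\[
L_k(x)=Q_k(x)-\frac{\|P_kx-d_ke_k\|^2}{2(1-r)} .
\]
Writing $x=v+p$ with $p=P_kx$ and expanding \eqref{Q}, we get
\begin{equation}\label{Lform}
L_k(v+p)=Q_k(v+d_ke_k)-\frac{\|p\|^2-d_k^2}{2\Lambda}.
\end{equation}

\begin{lem}\label{tail}
For $1\le k\le N+1$ we have $\max_{j\ge k}H_j\ge L_k$ on $\R^n$.
\end{lem}

\begin{proof}
We use downward induction. Clearly $H_{N+1}\ge Q_{N+1}\ge L_{N+1}$. Let $k\le N$, fix $x$, and write $s,u,D$ for $s_k(x),u_k(x),D_k(x)$.

\emph{Case 1: $x\notin\Omega_k$.} By (F1), $H_k(x)\ge Q_k(x)\ge L_k(x)$.

\emph{Case 2: $x\in\Omega_k$ and $s\le1/(1+r)$.} By (F2), \eqref{Th1} and \eqref{Th2},
\begin{align*}
\Theta(\omega(x))&\le\Theta(M(s))-(1-s)\big(M(s)-\omega(x)\big)\\
&\le s+rs^2-\big(D-(1-r)s^2\big)=s-D+s^2 .
\end{align*}
Hence $H_k(x)\ge Q_k(x)-T_ks^2$. Since $0<s<u$, we also have
\[
Q_k(x)-L_k(x)\ge\tfrac12T_k(s^2+u^2)\ge T_ks^2 .
\]
Thus $H_k(x)\ge L_k(x)$.

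\emph{Case 3: $s\ge1/(1+r)$.} We have
\[
\|P_{k+1}x-d_{k+1}e_{k+1}\|^2-\|P_kx-d_ke_k\|^2=d_{k+1}^2(1-2u-s^2).
\]
Together with \eqref{Qdiff}, this gives
\[
L_{k+1}(x)-L_k(x)=\frac{T_k}2\big(s^2+2rs-1\big)\ge\frac{T_k}2\cdot\frac{r^2}{(1+r)^2}>0 .
\]
The claim follows from the induction hypothesis.
\end{proof}

We now show that a proximal step reveals at most one new direction. Since $\Lambda>\lambda$, we may assume that $\alpha$ is small enough that
\[
\sigma:=\frac{\alpha+1/\Lambda}{1-\alpha}<\frac1\lambda .
\]
Then fix $\delta>0$ with
\begin{equation}\label{delta}
4\delta<(1-\lambda\sigma)\,\alpha\,d_{N+1},\qquad 4\kappa\delta\le\alpha T_N .
\end{equation}

\begin{lem}\label{chain}
There is $Y>0$, independent of $n$ and of the vectors $e_j$, with the following property. Let $1\le k\le N$ and $0<\mu\le\lambda$. If $\|P_ky\|\le\delta$ or $\|y\|\ge Y$, then
\[
\Prox_{\mu h}(y)=\Prox_{\mu h_k}(y),
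\]
and $h=h_k$ at $y$ and on this set. If $\|P_ky\|\le\delta$, then every $z$ in this set also satisfies $z^{(k)}\le d_k$ and $|z^{(j)}|\le|y^{(j)}|$ for all $j>k$.
\end{lem}

\begin{proof}
Assume first that $\|P_ky\|\le\delta$.

\emph{Step 1.} We show that $\max_{j\ge k}H_j=Q_k$, and hence $h=h_k$, on the set
\[
U=\big\{x: x^{(k)}\le(1-\tfrac\alpha2)d_k,\ \ |x^{(j)}|\le\delta\text{ for }j>k\big\}.
\]
Note that $y\in U$. Let $x\in U$ and $k\le j\le N$. By \eqref{delta}, $x^{(j)}\le(1-\frac\alpha2)d_j$ and $|u_j|\le\alpha/4$. The first inequality means that $rs_j\le-\alpha/2$. It follows that $W<D_j<D_j-s_j=g$ in the definition of $H_j$, so $H_j(x)=Q_j(x)$. By \eqref{Qdiff}, $Q_{j+1}(x)\le Q_j(x)-\alpha T_j/4$. Finally, $H_{N+1}(x)\le Q_{N+1}(x)+\kappa\delta\le Q_N(x)$. This proves the claim.

\emph{Step 2.} Let $\varphi$ be $h$ or $h_k$. We show that every $z\in\Prox_{\mu\varphi}(y)$ satisfies $\|P_kz\|<(1-\frac\alpha2)d_k$.

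Write $\varphi=\max\{A,B\}$, where $A=\max_{j<k}H_j$, and $B$ is $\max_{j\ge k}H_j$ or $Q_k$, respectively. In both cases $B$ has three properties:
\begin{itemize}
\item $B=Q_k$ on $U$, by Step 1;
\item $B\ge Q_k$ on $\{x^{(k)}\le d_k\}$, by (F1);
\item $B\ge L_k$ everywhere, by Lemma \ref{tail}.
\end{itemize}
Let $x=v+p$, where $p=P_kx$ and $\|p\|\ge(1-\frac\alpha2)d_k$. We compare $x$ with
\[
x'=v+ae_k\in U,\qquad a=(1-\alpha)d_k .
\]

Passing from $x$ to $x'$ decreases the norm and every $D_j$ with $1\le j<k$. It leaves $s_j$ unchanged for $j<k$, and $u_j$ unchanged for $j<k-1$. If $k\ge2$, then $u_{k-1}(x')=1-\alpha$, which is a value of $u$ minimizing $G$. Therefore $A(x')\le A(x)$.

Put $\psi(\tau)=Q_k(v+\tau e_k)$. For $\tau\in[a,d_k]$ we have $\psi'(\tau)=\tau-d_k-d_k/\Lambda\ge-\sigma\tau$, so
\[
\psi(\tau)\ge B(x')-\tfrac\sigma2(\tau^2-a^2).
\]
If $\|p\|\le d_k$, then $B(x)\ge Q_k(x)\ge\psi(\|p\|)$ by \eqref{Q}. If $\|p\|>d_k$, then \eqref{Lform} and $\sigma\ge1/\Lambda$ give $B(x)\ge\psi(d_k)-\frac\sigma2(\|p\|^2-d_k^2)$. In both cases $B(x')\le B(x)+\frac\sigma2(\|p\|^2-a^2)$, and hence
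\begin{equation}\label{loss}
\varphi(x')-\varphi(x)\le\tfrac\sigma2\big(\|p\|^2-a^2\big).
\end{equation}
On the other hand, $\|p\|-a\ge\alpha d_k/2$ and \eqref{delta} yield
\begin{align*}
\|x-y\|^2-\|x'-y\|^2&\ge\|p\|^2-a^2-2\delta(\|p\|+a)\\
&\ge\Big(1-\frac{4\delta}{\alpha d_k}\Big)\big(\|p\|^2-a^2\big)>\lambda\sigma\big(\|p\|^2-a^2\big).
\end{align*}
Divide by $2\mu\le2\lambda$ and compare with \eqref{loss}. The proximal objective is strictly smaller at $x'$ than at $x$, so $x\notin\Prox_{\mu\varphi}(y)$.

\emph{Step 3.} Let $z\in\Prox_{\mu h_k}(y)$ and $j>k$. If $|z^{(j)}|>|y^{(j)}|$, then replacing $z^{(j)}$ by $y^{(j)}$ would decrease $\|z-y\|$ without increasing $h_k$. So $|z^{(j)}|\le|y^{(j)}|\le\delta$. By Step 2, $z\in U$, and therefore $h(z)=h_k(z)$.

Now let $z'\in\Prox_{\mu h}(y)$. By Step 2 and (F1), $h(z')\ge h_k(z')$. With $\pi(x)=\|x-y\|^2/(2\mu)$ we obtain
\[
(h+\pi)(z')\ge(h_k+\pi)(z')\ge(h_k+\pi)(z)=(h+\pi)(z)\ge(h+\pi)(z').
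\]
Equality holds throughout. This proves all the assertions when $\|P_ky\|\le\delta$.

\emph{Step 4.} It remains to treat distant points. By \eqref{Gbounds}, all $H_j$ and $Q_j$ with $j\ge1$ are at most $\frac12\|x\|^2+K(1+\|x\|)$, where $K$ depends only on $r,N,\alpha$. Thus $h=h_k=H_0$ for $\|x\|\ge Y_0$, with $Y_0=Y_0(r,N,\alpha)$. Put $Y=(1+2\lambda)Y_0$ and let $\|y\|\ge Y$. The unique minimizer $y/(1+2\mu)$ of $H_0+\pi$ has norm at least $Y_0$. Since $h,h_k\ge H_0$ everywhere, it is also the unique minimizer of $h+\pi$ and of $h_k+\pi$.
\end{proof}

\subsection{The Lower Bound}

Call $h:\R^n\to\R$ \emph{admissible} if it is continuous, strongly quasiconvex with modulus $\gamma$, and its minimizer $\hat x$ satisfies $\|x_1-\hat x\|\le R$. A method is applied to $h$ by taking $f(x,y)=h(y)-h(x)$. Our main result is the following.

\begin{thm}\label{main}
Let $\gamma,\lambda,R>0$, let $N,m\ge1$ be integers, and let $\varepsilon\in(0,1)$. Consider the inequality
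\begin{equation}\label{lower}
\|x_{N+1}-\hat x\|\ge(1-\varepsilon)\,\frac{R}{(1+\lambda\gamma)^N}.
\end{equation}
\begin{itemize}
\item[(a)] If $n\ge N+1$, there is an admissible function on which every multi-step method satisfies \eqref{lower}.
\item[(b)] If $n\ge(m+1)N+1$, every deterministic oracle method of width $m$ satisfies \eqref{lower} on some admissible function.
\item[(c)] There is $n_0=n_0(\lambda\gamma,N,m,\varepsilon)$ with the following property. If $n\ge n_0$, then for every randomized oracle method of width $m$ there is an admissible function on which \eqref{lower} holds with probability at least $1-\varepsilon$.
\end{itemize}
\end{thm}

\begin{proof}
If $h$ has modulus $1$ and $c>0$, then $\tilde h=\gamma c^2h(\cdot/c)$ has modulus $\gamma$, and $\Prox_{\mu\tilde h}(cy)=c\Prox_{\mu\gamma h}(y)$. After a translation, we may thus assume that $x_1=0$ and $\gamma=1$, and we may give $R$ any convenient value.

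Choose $r\in(0,q)$ and $\zeta>0$ such that
\[
r^N-2\zeta\ge(1-\varepsilon)q^N(1+\zeta),
\]
and take $R=1+\zeta$. Choose $\alpha$ small enough for Lemmas \ref{minimizer} and \ref{chain}, and choose $\delta\le\zeta$ satisfying \eqref{delta}. Enlarge $Y$ so that $Y\ge2R$. By Lemmas \ref{sq} and \ref{minimizer}, $h$ is admissible for every choice of the vectors $e_j$, and $\langle\hat x,e_{N+1}\rangle\ge r^N-\zeta$. Hence \eqref{lower} holds whenever
\begin{equation}\label{enough}
\langle x_{N+1},e_{N+1}\rangle\le\delta\qquad\text{or}\qquad\|x_{N+1}\|\ge Y .
\end{equation}

(a) Fix any orthonormal $e_1,\dots,e_{N+1}$. By Lemma \ref{chain}, $P_ky_k=0$ implies $P_{k+1}z_k=0$. Since $y_1=0$, induction shows that both equalities hold for all $k\le N$. Thus $P_{N+1}x_{N+1}=0$, which gives \eqref{enough}.

(b) We choose the vectors while the method runs. Once the queries of round $k$ are known, choose a unit vector $e_k$ orthogonal to $e_1,\dots,e_{k-1}$ and to all query points so far. Answer these queries using $h_k$, which is now determined. At the end, choose a unit vector $e_{N+1}$ orthogonal to $e_1,\dots,e_N$ and to all query points, with its sign chosen so that $\langle x_{N+1},e_{N+1}\rangle\le0$. This is possible because $n\ge(m+1)N+1$.

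Every query point $y$ of round $k$ then has $P_ky=0$. By Lemma \ref{chain}, all the answers are correct for $h$. So the method returns the same point on $h$, and \eqref{enough} holds.

(c) Let $(e_1,\dots,e_{N+1})$ be a uniformly random orthonormal system, independent of the seed. Consider the run in which round $k$ is answered using $h_k$. Regard the output as a query point of round $N+1$.

A query point $y$ of round $k$ is a function of the seed and of $e_1,\dots,e_{k-1}$. Given these, each $e_j$ with $j\ge k$ is uniform on the unit sphere of a subspace of dimension $n-k+1$. The conditional expectation of $\|P_ky\|^2$ is therefore at most $(N+1)\|y\|^2/(n-N)$.

Call the run bad if some query point $y$ of some round $k$ has $\|y\|<Y$ and $\|P_ky\|>\delta$. By Markov's inequality and a union bound, this has probability at most
\[
\frac{(mN+1)(N+1)Y^2}{(n-N)\delta^2},
\]
which is at most $\varepsilon$ for large $n$. If the run is not bad, then Lemma \ref{chain} and induction on the rounds show that it coincides with the run on $h$, and \eqref{enough} holds. By Fubini's theorem, there is a fixed system $(e_j)$ for which \eqref{enough} holds with probability at least $1-\varepsilon$ over the seed.
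\end{proof}

Fix a width $m\ge1$. For a randomized oracle method, take the supremum of $\mathbb E\|x_{N+1}-\hat x\|$ over all dimensions and all problems satisfying (A1)--(A5) and $\|x_1-\hat x\|\le R$. Let $\mathcal E_N(\eta)$ be the infimum of this quantity over all such methods. Define $\mathcal E_N^{\min}$ in the same way for the minimization of admissible functions.

\begin{cor}\label{exact}
For all $\gamma,\lambda,R>0$ and $N,m\ge1$,
\[
\mathcal E_N^{\min}=\mathcal E_N(0)=\frac{R}{(1+\lambda\gamma)^N},
\]
and Algorithm \ref{alg} attains this value. For every $\eta>0$ we have $\mathcal E_N(\eta)\ge q^NR$, and $\mathcal E_N(\eta)\le q_\eta^NR$ if $\nu<1$.
\end{cor}

\begin{proof}
Admissible functions satisfy (A1)--(A5) for every $\eta\ge0$. By Theorem \ref{main}(c), all these quantities are at least $(1-\varepsilon)^2q^NR$ for every $\varepsilon\in(0,1)$. The upper bounds are Proposition \ref{upper}.
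\end{proof}

Within the family \eqref{tran}, inertia makes the guarantee strictly worse.

\begin{cor}\label{strict}
Consider \eqref{tran} with $x_{-1}=x_0=x_1$, prescribed steps $\lambda_k\in(0,\lambda]$, and constants $\theta\ge0\ge\beta$ and $\rho_k=\rho>0$. Suppose that $(\theta,\beta,\rho)\neq(0,0,1+q)$ and $N\ge3$. Then there are a starting point and a continuous strongly quasiconvex function of modulus $\gamma$ on $\R^{N+1}$ for which
\[
\|x_{N+1}-\hat x\|>q^N\|x_1-\hat x\| .
\]
\end{cor}

\begin{proof}
We may take $\gamma=1$. Suppose first that $\rho<1+q$. Use the function $h$ above, with $x_1=0$ and $r>\rho-1$. By the proof of Theorem \ref{main}(a) and Lemma \ref{chain}, $P_Ny_N=0$, $z_N^{(N)}\le d_N$ and $z_N^{(N+1)}=0$. Hence
\[
\|x_{N+1}-x^*\|^2\ge r^{2N}+(1+r-\rho)^2d_N^2 .
\]
As $r\uparrow q$, the right-hand side has a limit greater than $q^{2N}$. Fix $r$ for which it exceeds $q^{2N}$. Since $\|x^*\|=1$, the claim follows from Lemma \ref{minimizer} for small $\alpha$.

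Now let $\rho\ge1+q$. Take the function $K\|x\|+\frac12\|x\|^2$, whose minimizer is $0$, and a unit vector $x_1$. For large $K$ we have $z_k=0$, and so $x_{k+1}=(1-\rho)y_k$, for all $k\le N$. Thus $x_k=(-1)^{k-1}\xi_kx_1$ for $1\le k\le N+1$, where $\xi_1=1$ and
\[
\xi_{k+1}=(\rho-1)\big(\xi_k+\theta\Delta_k+|\beta|\Delta_{k-1}\big).
\]
Here $\Delta_0=\Delta_1=0$ and $\Delta_k=\xi_k+\xi_{k-1}$ for $k\ge2$. By induction, $\xi_{k+1}\ge q\xi_k>0$. The first inequality is strict for $k=1$ if $\rho>1+q$, for $k=2$ if $\theta>0$, and for $k=3$ if $\beta<0$. Hence $\xi_{N+1}>q^N$.
\end{proof}

\begin{rem}[The stopping rule]
The experiment in \cite{TRAN} stops when $\|y_k-z_k\|$ is small. For minimization, \eqref{basic} with $\nu=0$ says that $\hat x$ lies within distance $\|y_k-z_k\|/(\lambda_k\gamma)$ of the point $z_k-(y_k-z_k)/(\lambda_k\gamma)$. A method could return this point. By Theorem \ref{main}(a), no multi-step method can therefore guarantee a bound smaller than $\gamma q^NR$ for $\min_{k\le N}\|y_k-z_k\|/\lambda_k$.

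For Algorithm \ref{alg}, \eqref{basic} gives $\|x_k-z_k\|\le\|x_k-\hat x\|$, and so $\|x_{N+1}-z_{N+1}\|/\lambda\le q^NR/\lambda$. The step sizes in \cite{TRAN} satisfy $\lambda\gamma>1$. In that range, inertia saves at most one iteration in the worst case for this residual.
\end{rem}

\begin{rem}[Implicit steps]
Suppose that Step 2 of Algorithm \ref{alg} is replaced by $z_k\in\Prox_{\lambda f(z_k,\cdot)}(C,x_k)$, and that such points exist. The proof of Lemma \ref{onestep} then gives \eqref{basic} with $\nu=0$, without using (A5). For minimization the two kinds of step coincide. So for implicit steps, the factor $q$ is exactly optimal over all problems satisfying (A1)--(A4) for which the steps exist.
\end{rem}

\section{Numerical Comparison}\label{Sec:Num}

Table \ref{tab} evaluates three guaranteed factors per step for minimization. Its entries come from formulas, not from experiments. The first row is the bound for $x_{k+1}=z_k$ that follows from \eqref{basic} and the Cauchy--Schwarz inequality. The second is the optimal factor of Corollary \ref{exact}. The third is the asymptotic factor that inertia achieves on strongly convex functions.

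\begin{table}[ht]
\centering
\small
\begin{tabular}{llcccc}
\hline
 & & \multicolumn{4}{c}{$\lambda\gamma$}\\
Class and method & Factor & $0.01$ & $0.1$ & $1$ & $4$\\
\hline
Strongly quasiconvex, no relaxation & $1/(1+\lambda\gamma/2)$ & 0.9950 & 0.9524 & 0.6667 & 0.3333\\
Strongly quasiconvex, optimal & $q$ & 0.9901 & 0.9091 & 0.5000 & 0.2000\\
Strongly convex, with inertia & $1-\sqrt{1-q}$ & 0.9005 & 0.6985 & 0.2929 & 0.1056\\
\hline
\end{tabular}
\caption{Guaranteed reduction of the distance per proximal step.}\label{tab}
\end{table}

For small $\lambda\gamma$, halving the error takes of order $1/(\lambda\gamma)$ steps in the strongly quasiconvex class. In the strongly convex class, the asymptotic cost per halving is of order $1/\sqrt{\lambda\gamma}$.

\section{Conclusion}\label{Sec:Conc}

We have determined the exact worst-case complexity of strongly quasiconvex minimization by proximal steps. One relaxation parameter attains it, and no number of inertial or correction terms improves on it. This does not contradict the gains reported on particular examples in \cite{GLM1,GLM2,TRAN}. It shows that a guarantee better than $(1+\lambda\gamma)^{-N}$ must rely on more than (A1)--(A5), for instance on convexity or on a small dimension. We have not determined the exact value of $\mathcal E_N(\eta)$ for $\eta>0$, nor the optimal rate in a fixed dimension.

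\begin{thebibliography}{99}

\bibitem{BIGI} Bigi, G., Castellani, M., Pappalardo, M., Passacantando, M.: Nonlinear Programming Techniques for Equilibria. Springer (2019).

\bibitem{BLU} Blum, E., Oettli, W.: From optimization and variational inequalities to equilibrium problems. Math. Student 63, 123--145 (1994).

\bibitem{CDHS} Carmon, Y., Duchi, J.C., Hinder, O., Sidford, A.: Lower bounds for finding stationary points I. Math. Program. 184, 71--120 (2020).

\bibitem{DP1} Despr\'es, L.M., Pischke, N.: On strongly quasiconvex pseudomonotone equilibrium problems in Hadamard spaces. arXiv:2606.27563 (2026).

\bibitem{DP2} Despr\'es, L.M., Pischke, N.: A relaxed-inertial proximal point algorithm for strongly quasiconvex equilibrium problems on Hadamard manifolds. arXiv:2607.19164 (2026).

\bibitem{FAN} Fan, K.: A minimax inequality and applications. In: Shisha, O. (ed.), Inequalities III, 103--113. Academic Press (1972).

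\bibitem{GLM1} Grad, S.-M., Lara, F., Marcavillaca, R.T.: Relaxed-inertial proximal point type algorithms for quasiconvex minimization. J. Global Optim. 85, 615--635 (2023).

\bibitem{GLM2} Grad, S.-M., Lara, F., Marcavillaca, R.T.: Relaxed-inertial proximal point algorithms for nonconvex equilibrium problems with applications. J. Optim. Theory Appl. (2024).

\bibitem{SURVEY} Grad, S.-M., Lara, F., Marcavillaca, R.T.: Strongly quasiconvex functions: what we know (so far). arXiv:2410.23055 (2024).

\bibitem{GE} Guille-Escuret, C., Ibrahim, A., Goujaud, B., Mitliagkas, I.: Gradient descent is optimal under lower restricted secant inequality and upper error bound. Advances in Neural Information Processing Systems 35 (2022).

\bibitem{GULER} G\"uler, O.: New proximal point algorithms for convex minimization. SIAM J. Optim. 2, 649--664 (1992).

\bibitem{IUSEM} Iusem, A., Lara, F.: Proximal point algorithms for quasiconvex pseudomonotone equilibrium problems. J. Optim. Theory Appl. 193, 443--461 (2022).

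\bibitem{KL} Khanh, P.Q., Lara, F.: Star quasiconvexity: a unified approach for linear convergence of first-order methods beyond convexity. arXiv:2510.24981 (2025).

\bibitem{LARA} Lara, F.: On strongly quasiconvex functions: existence results and proximal point algorithms. J. Optim. Theory Appl. 192, 891--911 (2022).

\bibitem{NY} Nemirovsky, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley (1983).

\bibitem{PR} Park, J., Ryu, E.K.: Exact optimal accelerated complexity for fixed-point iterations. Proceedings of the 39th International Conference on Machine Learning (2022).

\bibitem{POL} Polyak, B.T.: Some methods of speeding up the convergence of iteration methods. USSR Comput. Math. Math. Phys. 4(5), 1--17 (1964).

\bibitem{POL3} Polyak, B.T.: Existence theorems and convergence of minimizing sequences in extremum problems with restrictions. Soviet Math. Dokl. 7, 72--75 (1966).

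\bibitem{TRAN} Tran, V.N.: A relaxed proximal point algorithm with double-inertial effects for nonconvex equilibrium problems. arXiv preprint (February 2025).

\bibitem{VFL} Van Scoy, B., Freeman, R.A., Lynch, K.M.: The fastest known globally convergent first-order method for minimizing strongly convex functions. IEEE Control Syst. Lett. 2, 49--54 (2018).

\bibitem{WS} Woodworth, B., Srebro, N.: Tight complexity bounds for optimizing composite objectives. Advances in Neural Information Processing Systems 29 (2016).

\bibitem{YFL} Yue, P., Fang, C., Lin, Z.: On the lower bound of minimizing Polyak--\L ojasiewicz functions. Proceedings of the 36th Conference on Learning Theory (2023).

\end{thebibliography}
\end{document}
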